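\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}[thm]{Assumption}

\newcommand{\T}{{\mathrm{T}}}
\newcommand{\tB}{\tilde{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\CSM}{\mathcal{S}_\Pi}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\dist}{\mathrm{dist}}

\title{\LARGE\bf A Short Proof of Local Cluster Synchronization of Kuramoto Oscillators under Mean-phase Feedback Control and Pacemakers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kokubo, Kato, and Ishii gave a bound on the mean-phase feedback gains that makes cluster synchronization of Kuramoto oscillators locally exponentially stable. Their setting is an undirected network with an external equitable partition into connected clusters, each having one natural frequency. This paper proves their theorem by differentiating the squared distance to the cluster means. No Lyapunov equation or $M$-matrix criterion is needed, and the resulting condition is weaker: in each cluster, the gain plus the algebraic connectivity should exceed twice the inter-cluster degree. The factor two cannot be lowered. The same estimate gives their local result on pacemakers for phases starting in the invariant boxes around the pacemakers, except in one borderline case where that result can fail. A separate argument gives convergence from the entire boxes when their condition holds and every pacemaker weight exceeds the inter-cluster degree.
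\end{abstract}

\section{Introduction}
Networks of oscillators often split into groups that are synchronized internally but not with one another. This behavior, called cluster synchronization, is used to model brain activity, and one would like to know how strong an external input must be to stabilize it.

For Kuramoto oscillators, the work \cite{tiberi} characterized when the cluster synchronization manifold is invariant. Its stability was analyzed by perturbation theory in \cite{menara} and by averaging in \cite{kato}. On the control side, \cite{wang} studied full synchronization under a pacemaker. Kokubo, Kato, and Ishii \cite{kki} then obtained conditions for stabilizing clusters by mean-phase feedback (their Theorem~5) and by pacemakers (their Theorem~7).

The proofs in \cite{kki}, which are the only ones we know, use phase differences along spanning trees. They rest on \cite[Theorem~3.2]{menara}, which combines a Lyapunov equation for each cluster, a perturbation bound between clusters, and the $M$-matrix theory of interconnected systems. Its hypothesis is then verified through an eigenvalue bound for Lyapunov equations, Gershgorin's theorem, and Weyl's inequality.

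In this paper, we replace this chain by one computation. We differentiate the squared deviation of the phases from their cluster means and examine each edge. Edges inside a cluster decrease this quantity at a rate given by the algebraic connectivity. Edges between clusters increase it at a rate of at most twice the inter-cluster degree. This proves the feedback theorem in full, under a weaker condition. It also proves the local part of the pacemaker theorem for phases starting in the invariant boxes around the pacemakers, apart from one borderline case. Examples show that these qualifications cannot be removed.

The Lyapunov function itself is not new. Quadratic disagreement functions and algebraic connectivity were applied to the Kuramoto model in \cite{jadbabaie}, and projecting orthogonally to an invariant subspace is the method of \cite{pham}. The closest argument is that of \cite[Theorem~1]{aminzare}, which uses the deviation from the cluster means for linear diffusive coupling. There, edges between clusters always help, whereas sinusoidal edges may repel. Our contribution is to observe that a degree bound controls this repulsion and that the resulting condition contains the one in \cite{kki}. None of these results is invoked in the proofs.

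Section~\ref{sec:prelim} contains the setting and the key estimate. Sections~\ref{sec:fb} and~\ref{sec:pm} apply it to feedback and to pacemakers. Section~\ref{sec:disc} discusses sharpness, and Section~\ref{sec:concl} concludes. The pacemaker theorem of \cite{kki} also asserts convergence from the entire boxes, which the linearization used there does not establish. The Appendix proves this when all pacemaker weights exceed the inter-cluster degrees; the stability proofs do not depend on it. The further results of \cite{kki} on phase cohesiveness are not considered.

\textit{Notations}: We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $l_1$-norm, and $\dist$ for the Euclidean distance on the torus $\mathbb{T}^n=(\mathbb{R}/2\pi\mathbb{Z})^n$. The all-ones vector is $\ones$, and $A^+$ is the Moore--Penrose inverse of $A$.

\section{Preliminaries}
\label{sec:prelim}
This section fixes the model and derives the estimate behind both stability results.

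\subsection{Problem Setup}
Consider a connected undirected graph on $\{1,\dots,n\}$ with weights $a_{ij}=a_{ji}\ge0$. Let $\Pi=\{\C_1,\dots,\C_m\}$ be a partition into clusters of sizes $n_k$, each inducing a connected subgraph. With control inputs $u_i$, the phases obey
\begin{equation}
\label{eq:model}
\dot\theta_i=\omega_i+\sum_{j=1}^n a_{ij}\sin(\theta_j-\theta_i)+u_i .
\end{equation}
The cluster synchronization manifold $\CSM$ consists of all $\theta\in\mathbb{T}^n$ that are constant on each cluster. We work under the same assumption as \cite{kki}.

\begin{asm}
\label{asm}
(i) The frequency $\omega_i$ takes one value $\Omega_k$ on each $\C_k$. (ii) The partition is external equitable: for $k\ne l$, the sum $d_{kl}:=\sum_{j\in\C_l}a_{ij}$ does not depend on $i\in\C_k$.
\end{asm}

The inter-cluster degree of $\C_k$ is $d_k:=\sum_{l\neq k}d_{kl}$. Let $L_k$ be the weighted Laplacian of the subgraph induced by $\C_k$. Its second smallest eigenvalue $\lambda_k>0$ is the algebraic connectivity, and
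\begin{equation}
\label{eq:rayleigh}
\sum_{i,j\in\C_k,\ i<j}a_{ij}(w_i-w_j)^2=w^\T L_kw\ge\lambda_k\|w\|^2\qquad\text{for } w\perp\ones .
\end{equation}
A single-node cluster is always synchronized. Expressions and conditions involving eigenvalues refer only to clusters with $n_k\ge2$.

\subsection{Deviations from the Cluster Means}
Represent the phases by real numbers. Let $\bar\theta_i$ be the mean phase of the cluster containing $i$, put $e:=\theta-\bar\theta$, and let $e^{(k)}$ be the restriction of $e$ to $\C_k$. Thus $e$ is orthogonal to every vector that is constant on clusters, and $\dist(\theta,\CSM)$ is the minimum of $\|e\|$ over all representatives. For local statements, we choose minimizing representatives at $t=0$ and extend them continuously in time. Then
\begin{equation}
\label{eq:dist}
\dist(\theta(t),\CSM)\le\|e(t)\|,\quad\text{with equality at } t=0 .
\end{equation}
In particular, near $\CSM$ the mean phase is the mean of nearby representatives, as it is in the linearization of \cite{kki}.

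\subsection{Stability of the Cluster Synchronization Manifold}
\begin{dfn}
\label{dfn}
We call $\CSM$ locally exponentially stable if there are $C\ge1$ and $\rho,\delta>0$ such that every solution with $\dist(\theta(0),\CSM)<\delta$ satisfies $\dist(\theta(t),\CSM)\le C\exp(-\rho t)\,\dist(\theta(0),\CSM)$ for all $t\ge0$.
\end{dfn}

The conditions of \cite{kki} are stated through the thresholds
\[
y_k:=\kappa d_k+\tfrac12\lambda_{\max}(J_k+J_k^\T),\qquad
J_k:=-\tB_k^\T L_k(\tB_k^\T)^+,\qquad \kappa:=2\max_l(n_l-1),
\]
where $\tB_k$ is an oriented incidence matrix of a spanning tree of $\C_k$. In their notation, $\kappa d_k=\gamma^{(kk)}$ and $J_k=J_{\mathrm{intra},k}$. The trees enter our argument only through the following comparison.

\begin{lem}
\label{lem:compare}
It holds that $\lambda_k+y_k\ge\kappa d_k\ge 2d_k$.
\end{lem}
\begin{proof}
Take a nonzero $w\perp\ones$ with $L_kw=\lambda_kw$, and let $x:=\tB_k^\T w$. The kernel of $\tB_k^\T$ is spanned by $\ones$, so $x\neq0$ and $(\tB_k^\T)^+x=w$. Hence $J_kx=-\lambda_kx$, and $\frac12\lambda_{\max}(J_k+J_k^\T)\ge x^\T J_kx/\|x\|^2=-\lambda_k$. Finally, $\kappa\ge2$ because $n_k\ge2$.
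\end{proof}

The next proposition is the key estimate. The number $p_k$ measures the damping that the input supplies to $\C_k$.

\begin{prop}
\label{prop:key}
Under Assumption~\ref{asm}, let $M\ge0$ and $\lambda_k+p_k>2d_k$ for all $k$. Then there are $\rho,\delta>0$ such that $\|e(t)\|\le\exp(-\rho t)\|e(0)\|$ for every solution of \eqref{eq:model} that satisfies $\|e(0)\|<\delta$ and
\begin{equation}
\label{eq:damping}
e^\T u\le-\sum_kp_k\|e^{(k)}\|^2+M\|e\|^4\qquad\text{for all } t\ge0 .
\end{equation}
\end{prop}
\begin{proof}
By Assumption~\ref{asm}, the vector with entries $\omega_i+\sum_ja_{ij}\sin(\bar\theta_j-\bar\theta_i)$ is constant on clusters. It is therefore orthogonal to $e$, as is $\dot{\bar\theta}$. Subtracting it from \eqref{eq:model} and pairing the terms $(i,j)$ and $(j,i)$, we get
\[
e^\T\dot e=e^\T u-\sum_{i<j}a_{ij}(e_j-e_i)\big[\sin(\theta_j-\theta_i)-\sin(\bar\theta_j-\bar\theta_i)\big].
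\]

On an edge inside a cluster, the bracket equals $\sin(e_j-e_i)$. By $s\sin s\ge s^2-s^4/6$ and \eqref{eq:rayleigh}, these edges contribute at most $-\sum_k\lambda_k\|e^{(k)}\|^2+M'\|e\|^4$, where $M'>0$ depends only on the weights.

On an edge between clusters, the bracket has modulus at most $|e_j-e_i|$. The edge thus contributes at most $a_{ij}(e_j-e_i)^2\le2a_{ij}(e_i^2+e_j^2)$. These bounds add up to $2\sum_kd_k\|e^{(k)}\|^2$.

With $2\rho:=\min_k(\lambda_k+p_k-2d_k)$, it follows that
\[
\tfrac12\tfrac{d}{dt}\|e\|^2\le-2\rho\|e\|^2+(M+M')\|e\|^4\le-\rho\|e\|^2
\]
as long as $\|e\|\le\delta:=\sqrt{\rho/(M+M')}$. So $\|e\|$ stays below $\delta$ and decays at rate $\rho$.
\end{proof}

\section{Stabilization by Mean-phase Feedback Control}
\label{sec:fb}
Mean-phase feedback with gains $g_k\ge0$ is the input
\begin{equation}
\label{eq:fb}
u_i=g_k\sin(\bar\theta_i-\theta_i),\qquad i\in\C_k .
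\end{equation}
We can now prove the main theorem. Its last sentence is \cite[Theorem~5]{kki}.

\begin{thm}
\label{thm:fb}
Under Assumption~\ref{asm}, the manifold $\CSM$ is locally exponentially stable for \eqref{eq:model} with the input \eqref{eq:fb} if
\begin{equation}
\label{eq:gain}
\lambda_k+g_k>2d_k\qquad\text{for all }k .
\end{equation}
In particular, it is locally exponentially stable if $g_k>y_k$ for all $k$.
\end{thm}
\begin{proof}
For $i\in\C_k$, we have $e_iu_i=-g_ke_i\sin e_i\le-g_ke_i^2+g_ke_i^4/6$. Hence \eqref{eq:damping} holds with $p_k=g_k$ and $M=\max_kg_k/6$. Proposition~\ref{prop:key} and \eqref{eq:dist} give stability with $C=1$. By Lemma~\ref{lem:compare}, $g_k>y_k$ implies \eqref{eq:gain}.
\end{proof}

\section{Stabilization by Pacemakers}
\label{sec:pm}
We next apply the same estimate to the second control method of \cite{kki}.

\subsection{Pacemakers}
The pacemaker of $\C_k$ has a phase $\phi_k$ with $\dot\phi_k=\Omega_k$ and acts through
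\begin{equation}
\label{eq:pm}
u_i=-v_k\sin\xi_i,\qquad \xi_i:=\theta_i-\phi_k,\qquad i\in\C_k .
\end{equation}
We call $\C_k$ \emph{paced} if $v_k>0$ and $v_k\ge d_k$. For such a cluster, let
\[
\epsilon_k:=\arcsin(d_k/v_k),\qquad \Xi_k:=[-\epsilon_k,\epsilon_k]^{n_k},\qquad p_k:=v_k\cos\epsilon_k .
\]
The other clusters receive no input, and for them $v_k=p_k=0$. The hypothesis of \cite[Theorem~7]{kki} then reads
\begin{equation}
\label{eq:H}
p_k>y_k\qquad\text{whenever } y_k>0 .
\end{equation}

\subsection{Stabilizing Weights}
The following fact and the idea of its proof are from \cite[Lemma~6]{kki}.

\begin{lem}
\label{lem:box}
In a paced cluster, $\xi^{(k)}(0)\in\Xi_k$ implies $\xi^{(k)}(t)\in\Xi_k$ for all $t\ge0$.
\end{lem}
\begin{proof}
On the face $\xi_i=\epsilon_k$, we have $\xi_j-\xi_i\in[-\pi,0]$ for all $j\in\C_k$. Thus $\dot\xi_i\le d_k-v_k\sin\epsilon_k=0$. Symmetrically, $\dot\xi_i\ge0$ on the opposite face. The claim follows from Nagumo's theorem \cite{blanchini}: a closed convex set is forward invariant for a Lipschitz vector field that lies in its tangent cone at every point of the set.
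\end{proof}

The next theorem is \cite[Theorem~7]{kki} with three qualifications: the initial condition (also assumed in the proof there), the exception in (a), and the strict inequality in (b). Section~\ref{sec:disc} shows that the statement is false without any one of them.

\begin{thm}
\label{thm:pm}
Under Assumption~\ref{asm}, consider the solutions of \eqref{eq:model} with the input \eqref{eq:pm} for which $\xi^{(k)}(0)\in\Xi_k$ in every paced cluster.
\begin{itemize}
\item[(a)] If $\lambda_k+p_k>2d_k$ for all $k$, then $\CSM$ is locally exponentially stable among these solutions. This condition follows from \eqref{eq:H}, unless $\kappa=2$ and $p_k=y_k=0$ for some $k$.
\item[(b)] If \eqref{eq:H} holds and $v_k>d_k$ for all $k$, then all these solutions converge exponentially to $\CSM$.
\end{itemize}
\end{thm}
\begin{proof}
We prove (a) here and (b) in the Appendix. Take $\delta<\pi/2$. The representatives in \eqref{eq:dist} then differ initially by less than $\pi$ within each cluster. So we may represent $\phi_k$ such that $\xi^{(k)}(0)\in\Xi_k$ holds in $\mathbb{R}^{n_k}$. By Lemma~\ref{lem:box}, the $\xi_i$ of a paced cluster and their mean $\bar\xi$ remain in $[-\epsilon_k,\epsilon_k]$. Since $e_i=\xi_i-\bar\xi$, the mean value theorem gives
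\[
\sum_{i\in\C_k}e_iu_i=-v_k\sum_{i\in\C_k}e_i(\sin\xi_i-\sin\bar\xi)\le-p_k\|e^{(k)}\|^2 .
\]
Thus Proposition~\ref{prop:key} applies with $M=0$.

Under \eqref{eq:H}, we have $p_k\ge y_k$ for all $k$, with equality only if $p_k=y_k=0$. Lemma~\ref{lem:compare} gives $\lambda_k+p_k\ge\lambda_k+y_k\ge\kappa d_k\ge2d_k$. Equality throughout forces $p_k=y_k=0$ and, as $\lambda_k>0$, also $\kappa=2$.
\end{proof}

\section{Discussion}
\label{sec:disc}
Condition \eqref{eq:gain} does not depend on a spanning tree, and it replaces the size-dependent factor $\kappa$ by $2$. The examples below, in which all $\Omega_k=0$, show how far the statements can be improved.

\emph{The factor two.} Take two copies of a connected graph with algebraic connectivity $\lambda$ and corresponding eigenvector $w$. Join each node to its copy with weight $d>0$, and use the gain $g$ in both clusters. The state with phase $0$ on $\C_1$ and $\pi$ on $\C_2$ is an equilibrium in $\CSM$. Its Jacobian has the eigenvector $(w,-w)$, normal to $\CSM$, with eigenvalue $2d-\lambda-g$. Letting a perturbation in this direction tend to zero in Definition~\ref{dfn} gives $\exp((2d-\lambda-g)t)\le C\exp(-\rho t)$ for all $t\ge0$. Hence \eqref{eq:gain} is also necessary for these networks.

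\emph{The exception in Theorem~\ref{thm:pm}(a).} In the same network, let each cluster be a single edge of weight $d$, and apply no input. Then $\kappa=2$, $\lambda=2d$, and $p_k=y_k=0$. So \eqref{eq:H} holds, but $\CSM$ is not locally exponentially stable.

\emph{The initial condition.} Give both clusters of that network pacemakers of weight $v$, with $\phi_1=\phi_2=\pi$. At the equilibrium $\theta=0$, the normal vector $(w,w)$ has eigenvalue $v-\lambda$. For large $v$, condition \eqref{eq:H} holds and this eigenvalue is positive. The initial offsets from the pacemakers must therefore be restricted.

\emph{The strict inequality in Theorem~\ref{thm:pm}(b).} Take the clusters $\{1,2\}$ and $\{3,4\}$ with internal weights $2d$, all four cross weights $d/2$, and $v_1=v_2=d$. Then $y_k=-2d$, so \eqref{eq:H} holds, and $\epsilon_k=\pi/2$. For $\phi=(0,\pi)$, the state $\theta=(\pi/2,-\pi/2,\pi,\pi)$ is an equilibrium that lies in the boxes but not in $\CSM$.

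\section{Conclusion}
\label{sec:concl}
The mean-phase feedback theorem of \cite{kki} follows from a single edge-by-edge estimate for the squared deviation from the cluster means. Under Assumption~\ref{asm}, this estimate yields the condition $\lambda_k+g_k>2d_k$, whose constant is optimal. With the qualifications in Theorem~\ref{thm:pm}(a), it also covers local stabilization by pacemakers.

\appendix[Convergence from the Entire Boxes]
Far from $\CSM$, the Taylor bound in Proposition~\ref{prop:key} is replaced by the following inequality. We use twice the identity
\begin{equation}
\label{eq:pairs}
\sum_{i=1}^r w_if_i=\frac1r\sum_{i<j}(w_i-w_j)(f_i-f_j)\qquad\text{for } w,f\in\mathbb{R}^r,\ w\perp\ones .
\end{equation}

\begin{lem}
\label{lem:trig}
Let $b_{ij}\ge0$ be the weights of an undirected graph on $r\ge2$ nodes with algebraic connectivity $2(r-1)$. If $w\perp\ones$ and $x_{ij}:=|w_i-w_j|<\pi$ for all $i,j$, then
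\[
R:=\sum_{i<j}\Big[b_{ij}x_{ij}\sin x_{ij}+\frac1r x_{ij}(1-\cos x_{ij})\Big]\ge\min\{2\|w\|^2,\|w\|_1\}.
\]
\end{lem}
\begin{proof}
On $[0,\pi)$, the bound $x/2\le\tan(x/2)$ and the concavity of the sine give
\begin{equation}
\label{eq:trig}
x(1+\cos x)\le2\sin x,\qquad \sin x\ge\tfrac2\pi\min\{x,\pi-x\}.
\end{equation}

If $r=2$, then $b_{12}=1$, and it suffices to show $\sin x+\frac12(1-\cos x)\ge\min\{x,1\}$. For $x\ge1$, this follows from \eqref{eq:trig}. For $x\le1$, the left side is at least $x-x^3/6+x^2/4-x^4/48\ge x$.

If $r\ge3$ and all $x_{ij}\le\pi/2$, then \eqref{eq:trig} and \eqref{eq:rayleigh} give $R\ge\frac8\pi\|w\|^2\ge2\|w\|^2$.

In the remaining case, let $w_\alpha$ and $w_\beta$ be the largest and smallest entries, so that $\pi/2<x_{\alpha\beta}<\pi$. Replacing $w$ by $-w$ if needed, assume $w_\beta\ge-\pi/2$. Let $P:=\{i: w_i>0\}$ and $N:=\{j:w_j\le0\}$. For $i\in P$, put $N_i:=(N\cup\{\alpha\})\setminus\{i\}$. We claim that
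\begin{equation}
\label{eq:row}
\sum_{j\in N}x_{ij}(1+\cos x_{ij})\le2(r-1)\sum_{j\in N_i}\sin^2x_{ij}.
\end{equation}
If $x_{ij}\ge\pi/2$ for all $j\in N$, this holds term by term, since $x\le2(1-\cos x)$ on $[\pi/2,\pi]$ by concavity. Otherwise, choose $h\in N$ with $x_{ih}<\pi/2$. Then $\sum_{j\in N_i}\min\{x_{ij},\pi-x_{ij}\}\ge\pi/2$, as follows.
\begin{itemize}
\item If $x_{i\beta}>\pi/2$, the terms $j=h,\beta$ add up to $\pi-w_h+w_\beta\ge\pi/2$.
\item If $x_{i\beta},x_{i\alpha}\le\pi/2$, then $i\ne\alpha$, and the terms $j=\alpha,\beta$ add up to $x_{\alpha\beta}$.
\item If $x_{i\beta}\le\pi/2<x_{i\alpha}$, the terms $j\in N$ add up to $\sum_{j\in N}(w_i-w_j)\ge\sum_{j\in P}w_j\ge w_\alpha\ge x_{i\alpha}$.
\end{itemize}
By \eqref{eq:trig}, $\sigma:=\sum_{j\in N_i}\sin x_{ij}\ge1$, and the left side of \eqref{eq:row} is at most $2\sigma\le2\sigma^2$. As $|N_i|\le r-1$, the Cauchy--Schwarz inequality proves \eqref{eq:row}.

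Finally, $x_{ij}\sin x_{ij}\ge\sin^2x_{ij}=\|z_i-z_j\|^2$ with $z_i:=\frac12(\cos2w_i,\sin2w_i)$. Applying \eqref{eq:rayleigh} and \eqref{eq:pairs} to each centered coordinate of the $z_i$ gives
\[
rR\ge\sum_{i<j}\big[2(r-1)\sin^2x_{ij}+x_{ij}(1-\cos x_{ij})\big].
\]
The pairs $\{i,j\}$ with $i\in P$ and $j\in N_i$ are distinct. Summing \eqref{eq:row} over $i\in P$ therefore yields $rR\ge2\sum_{i\in P,\,j\in N}x_{ij}=r\|w\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pm}(b)]
Use representatives with $\xi^{(k)}\in\Xi_k$, which remain there by Lemma~\ref{lem:box}. Since all $\epsilon_k<\pi/2$, there is $s>0$ with $\sin x\ge sx$ on $[0,2\max_k\epsilon_k]$. Since $p_k>\max\{0,y_k\}$, Lemma~\ref{lem:compare} gives
\[
c_k:=\lambda_k+p_k-2(n_k-1)d_k>0 .
\]
Let $W:=\max_k\|e^{(k)}\|^2/n_k$. At a time when $W>0$, let $k$ attain this maximum, and write $x_{ij}:=|e_i-e_j|$ for $i,j\in\C_k$. By \eqref{eq:model} and \eqref{eq:pairs}, we have $\frac12\frac{d}{dt}\|e^{(k)}\|^2=H-Q$, where
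\[
H:=\sum_{i\in\C_k,\ j\notin\C_k}a_{ij}e_i\sin(\theta_j-\theta_i),\qquad
Q:=\sum_{i,j\in\C_k,\ i<j}x_{ij}\Big[a_{ij}\sin x_{ij}+\frac{v_k}{n_k}|\sin\xi_i-\sin\xi_j|\Big].
\]

Clearly $H\le d_k\|e^{(k)}\|_1$. Subtracting $\sin(\bar\theta_j-\bar\theta_i)$ as in Proposition~\ref{prop:key}, we also get
\[
H\le\sum_{i\in\C_k,\ j\notin\C_k}a_{ij}|e_i|(|e_i|+|e_j|)
\le\tfrac32d_k\|e^{(k)}\|^2+\tfrac12\sum_{l\ne k}d_{lk}\|e^{(l)}\|^2\le2d_k\|e^{(k)}\|^2 .
\]
The last step uses $n_ld_{lk}=n_kd_{kl}$ and the choice of $k$.

To bound $Q$, note that $|\xi_i+\xi_j|/2\le\epsilon_k-x_{ij}/2$. Hence
\[
v_k|\sin\xi_i-\sin\xi_j|\ge2v_k\sin\frac{x_{ij}}2\cos\Big(\epsilon_k-\frac{x_{ij}}2\Big)=p_k\sin x_{ij}+d_k(1-\cos x_{ij}).
\]
The weights $a_{ij}+p_k/n_k$ on $\C_k$ have algebraic connectivity $\lambda_k+p_k=2(n_k-1)d_k+c_k$. Split them proportionally as $d_kb_{ij}+b'_{ij}$, where $b$ and $b'$ have algebraic connectivities $2(n_k-1)$ and $c_k$. Lemma~\ref{lem:trig} for $b$ and \eqref{eq:rayleigh} for $b'$ give
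\[
Q\ge d_k\min\{2\|e^{(k)}\|^2,\|e^{(k)}\|_1\}+sc_k\|e^{(k)}\|^2\ge H+sc_k\|e^{(k)}\|^2 .
\]
This holds for every maximizing $k$, so the right derivative of $W$ is at most $-2s(\min_kc_k)W$. That derivative is zero when $W=0$. Therefore $W$, and with it $\dist(\theta,\CSM)$, decays exponentially.
\end{proof}

\end{document}
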